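\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\loss}{\mathtt{Loss}}
\newcommand{\comp}{\mathtt{COMP}}
\newcommand{\halt}{\mathtt{HALT}}
\newcommand{\cont}{\mathtt{CONT}}
\newcommand{\RR}[1]{\mathtt{RR}_{#1}}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Privacy Odometers and Filters from a One-Round Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give short, self-contained proofs of the composition theorems of Rogers, Roth, Ullman, and Vadhan for adaptively chosen privacy parameters. Existing proofs of their \emph{privacy odometer} and its successors start from a family of exponential supermartingales, and then combine its members by integration or by a union bound over scales. We remove this second stage. If $M$ is the centered privacy loss and $S$ is the sum of the squared privacy parameters, then in each round $\exp(M^2/(x+3S))$ grows in expectation by no more than $\log(x+3S)$ does. Markov's inequality turns this into the iterated logarithm bound. The underlying one-round inequality, which follows from Hoeffding's lemma and Cauchy--Schwarz, gives the whole odometer theorem and the \emph{privacy filter} theorem with their original constants. We also prove the lower bound that separates odometers from filters, using only that $r$ fair coins all land heads with probability $2^{-r}$.
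\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Differential privacy} \cite{DMNS06} limits how much one person's data can affect the output distribution of a computation. Composition theorems describe how this effect accumulates. Under advanced composition \cite{DRV10}, algorithms with parameters $\eps_1,\dots,\eps_k$ incur a total privacy loss of at most about $S/2+\sqrt{2S\log(1/\delta)}$, except with probability $\delta$, where $S=\sum_i\eps_i^2$. The proof applies Markov's inequality to
\begin{equation}\label{eq:family}
\exp\left(\lambda M-\lambda^2S/2\right),
\end{equation}
where $M$ is the centered privacy loss and $\lambda=\sqrt{2\log(1/\delta)/S}$.

Now consider an analyst who keeps asking noisy queries until she likes an answer. For her, $S$ is random, so the right $\lambda$ is not known until the interaction is over. Rogers, Roth, Ullman, and Vadhan \cite{RRUV} introduced two tools for this setting. A \emph{privacy filter} ends the interaction before a given budget is overspent. A \emph{privacy odometer} has no budget, and reports a bound on the loss so far. They showed that a filter can match advanced composition up to constants. Their main positive result for odometers is that the same holds on the range $1/n^2\le S\le 1$, where $n$ is the size of the dataset, once $\log(1/\delta)$ is replaced by $\log(\log(n)/\delta)$. They also showed that this replacement is necessary.

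Their upper bounds rest on two self-normalized concentration theorems \cite{PKL04,CWXM14}, and their lower bound rests on a converse exponential inequality \cite{LT91}. Later work gave a short analysis of filters through R\'enyi divergence \cite{FZ21,Lec21,WRRW23}. There one value of $\lambda$ is enough, because the budget determines it. Odometers have continued to need many values. L\'ecuyer \cite{Lec21} takes a union bound over filters and R\'enyi orders. Whitehouse, Ramdas, Rogers, and Wu \cite{WRRW23} use the time-uniform bounds of Howard et al.\ \cite{HRMS21}. These come either from integrating \eqref{eq:family} against a distribution on $\lambda$, or from \emph{stitching}: cutting the range of $S$ into geometric epochs, choosing a $\lambda$ and a failure probability for each, and bounding the resulting lines by one curve.

\subsection{Our Results}

We prove all three theorems of \cite{RRUV}, whose numbering we take from the revised arXiv version.
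\begin{enumerate}
\item \emph{The odometer and the filter} (their Theorems 6.5 and 5.1, our Theorems~\ref{thm:odom} and~\ref{thm:filter}). Lemma~\ref{lem:step} bounds the effect of one round on $\exp(M^2/w)$. We let $w$ grow like $2S$ to get the filter and the odometer outside $[1/n^2,1]$, and like $3S$ to get the odometer inside that range. The proof has no mixture integral, no epochs, and no maximal inequality, and it treats both signs of the loss at once. The factor $\log n$ appears as a telescoping sum.
\item \emph{The lower bound} (their Theorem 6.1, our Theorem~\ref{thm:lower}). The adversary runs randomized response in short phases and triples $\eps$ after each phase. One phase of all heads then outweighs the entire past, so no anti-concentration theorem is needed. A variant recovers the further claim of \cite{RRUV} that an adversary who only chooses when to stop forces the same bound.
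\end{enumerate}

The potential function is borrowed from online learning. Building on NormalHedge \cite{CFH09}, Luo and Schapire \cite{LS14,LS15} control a regret $R$ through $\exp(\max\{R,0\}^2/3C)$, where $C$ is the number of rounds or the sum of the absolute increments. The constant $3$, the logarithmic growth of the potential, and its use for high probability bounds all appear in their work. See also \cite{FHPQW26} for a second-order analysis of NormalHedge, and \cite{Ora26} for iterated logarithm bounds derived from betting algorithms. What we add is a few-line proof of the one-round step in the form that privacy requires, where time is a sum of adaptively chosen squares and the centered increments have asymmetric ranges. In the lower bound, making independent attempts at geometric scales is the classical idea behind the law of the iterated logarithm. Our observation is that the adversary can create the scales by changing $\eps$, which makes each attempt trivial to analyze.

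The simplification lies mainly in the two odometer theorems. For the filter alone, the R\'enyi argument is about as short as ours and has a better constant; here the original two-sided statement comes at no extra cost. We do not reprove the sharper constants of \cite{WRRW23}. The three theorems of \cite{RRUV} are stated for rounds with $\delta_i=0$, and so are ours. That paper treats $\delta_i>0$ by a separate black-box reduction, which we neither use nor revisit.

\section{Privacy Preliminaries}

Logarithms are natural unless a base is shown. Two datasets in $\mathcal X^n$ are \emph{neighbors} if they agree outside one coordinate. We assume $n\ge2$.

\begin{definition}[Differential Privacy \cite{DMNS06}]
An algorithm $\cM$ is $\eps$-DP if $\prob{\cM(\bbx)\in E}\le e^{\eps}\,\prob{\cM(\bbx')\in E}$ for all neighbors $\bbx,\bbx'$ and all events $E$.
\end{definition}

The \emph{privacy loss} between distributions $P$ and $Q$ is the function $X=\log(dP/dQ)$. We call $P$ and $Q$ \emph{$(\eps,\delta)$-point-wise indistinguishable} if the event $|X|>\eps$ has probability at most $\delta$ under each of them. If $P$ and $Q$ are the output distributions of an $\eps$-DP algorithm on two neighbors, then they have the same null sets, and under $P$ we have
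\begin{equation}\label{eq:two}
|X|\le\eps\ \text{ almost surely}\qquad\text{and}\qquad \ex{e^{-X}}=1.
\end{equation}
The upper bounds use nothing else about privacy.

The lower bound uses \emph{randomized response} $\RR{\eps}$. On input $b\in\{0,1\}$ it outputs the sign $(-1)^b$ with probability $e^\eps/(1+e^\eps)$, and the opposite sign otherwise. It is $\eps$-DP. Between inputs $0$ and $1$, the output $\pm1$ has privacy loss $\pm\eps$.

\section{Composition with Adaptive Parameters}

We recall the model of \cite{RRUV}. Fix a bit $b$ and a number of rounds $k$, which is finite but arbitrarily large. An adversary $\cA$ first tosses her coins. In round $i$, as a function of her coins and the earlier answers, she chooses $\eps_i\ge0$, an $\eps_i$-DP algorithm $\cM_i$, and neighbors $\bbx^{i,0},\bbx^{i,1}$. She then receives $\cM_i(\bbx^{i,b})$. She can \emph{stop} by choosing $\eps_i=0$ and the constant algorithm $\bot$ in every remaining round. Her \emph{view} $V^b$ consists of her coins and all the answers, and $V_{<i}$ denotes the part that precedes round $i$.

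Let $\loss$ be the privacy loss between $V^0$ and $V^1$. By the chain rule, $\loss=\sum_{i=1}^kX_i$, where $X_i$ is the loss between $\cM_i(\bbx^{i,0})$ and $\cM_i(\bbx^{i,1})$ at the $i$th answer. Probabilities refer to $b=0$ unless we say otherwise. Conditioned on $V_{<i}$, the parameter $\eps_i$ is a constant and $X_i$ satisfies \eqref{eq:two} with $\eps=\eps_i$.

\begin{definition}[Privacy Filter \cite{RRUV}]
Let $\comp_{\eps_g,\delta_g}:\R_{\ge0}^k\to\{\halt,\cont\}$. In the filtered game, this function is evaluated at $(\eps_1,\dots,\eps_i,0,\dots,0)$ before $\cM_i$ is run. If it returns $\halt$, the answers from round $i$ onward are $\bot$. It is a \emph{valid privacy filter} if, for every adversary, the two views of the filtered game are $(\eps_g,\delta_g)$-point-wise indistinguishable.
\end{definition}

\begin{definition}[Privacy Odometer \cite{RRUV}]
We call $\comp_{\delta_g}:\R_{\ge0}^k\to\R\cup\{\infty\}$ a \emph{valid privacy odometer} if every adversary satisfies
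\[
\prob{|\loss|>\comp_{\delta_g}(\eps_1,\dots,\eps_k)}\le\delta_g.
\]
\end{definition}

An adversary can compute the running loss and stop the first time it exceeds the odometer. A valid odometer is therefore correct in all rounds simultaneously with probability at least $1-\delta_g$.

\section{Concentration from a One-Round Inequality}

We begin with Hoeffding's lemma and include its standard proof.

\begin{lemma}[\cite{Hoe63}]\label{lem:hoeffding}
If $|X|\le\eps$ and $\mu=\ex{X}$, then $\ex{e^{\lambda(X-\mu)}}\le e^{\lambda^2\eps^2/2}$ for all $\lambda\in\R$.
\end{lemma}
\begin{proof}
The function $\psi(\lambda)=\log\ex{e^{\lambda(X-\mu)}}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the distribution reweighted by $e^{\lambda X}$, which is at most $\eps^2$.
\end{proof}

If $X$ satisfies \eqref{eq:two}, then $e^\mu=\ex{e^{-(X-\mu)}}$. This is at least $1$ by Jensen's inequality and at most $e^{\eps^2/2}$ by the lemma, so $0\le\mu\le\eps^2/2$. (The bound is in \cite{BS16}, and this way of deriving it is from \cite{RS21}.) Write $\mu_i=\ex{X_i\mid V_{<i}}$ and
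\[
M_i=\sum_{j\le i}(X_j-\mu_j),\qquad S_i=\sum_{j\le i}\eps_j^2,\qquad D_i=\sum_{j\le i}\eps_j\,\frac{e^{\eps_j}-1}{2}.
\]
Then
\begin{equation}\label{eq:center}
|\loss|\le S_k/2+|M_k|\le D_k+|M_k|,
\end{equation}
and it remains to bound $|M_k|$. The next lemma is the one-round inequality.

\begin{lemma}\label{lem:step}
If $|X|\le\eps$ and $\mu=\ex{X}$, then for all $m\in\R$ and $w>2\eps^2$,
\[
\ex{\exp\left(\frac{(m+X-\mu)^2}{w}\right)}\le\exp\left(\frac{m^2}{w-2\eps^2}+\frac{\eps^2}{w}\right).
\]
\end{lemma}
\begin{proof}
The case $\eps=0$ is an equality, so let $\eps>0$. Expand
\[
(m+X-\mu)^2=m^2-\mu^2+X^2+2(m-\mu)(X-\mu).
\]
Bound $X^2$ by $\eps^2$ and apply Lemma~\ref{lem:hoeffding} with $\lambda=2(m-\mu)/w$. The logarithm of the expectation is then at most
\[
\frac1w\left(m^2-\mu^2+\eps^2+2\eps^2\,\frac{(m-\mu)^2}{w}\right).
\]
By Cauchy--Schwarz, $\frac{(m-\mu)^2}{w}\le\frac{m^2}{w-2\eps^2}+\frac{\mu^2}{2\eps^2}$. On substituting this, $\mu^2$ cancels and $\frac{m^2}{w-2\eps^2}+\frac{\eps^2}{w}$ remains.
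\end{proof}

We now apply the lemma round by round. Part (a) below is the known Gaussian mixture inequality \cite{Rob70,PKL04}, obtained here without the mixture. Part (b) takes the place of stitching.

\begin{theorem}\label{thm:potential}
For every adversary and every $x>0$,
\begin{align*}
\text{\emph{(a)}}\quad&\ex{\sqrt{\frac{x}{x+S_k}}\,\exp\left(\frac{M_k^2}{2x+2S_k}\right)}\le1,\\
\text{\emph{(b)}}\quad&\ex{\exp\left(\frac{M_k^2}{x+3S_k}\right)}\le1+\ex{\log\left(1+\frac{3S_k}{x}\right)}.
\end{align*}
\end{theorem}
\begin{proof}
Let $w_i=w_0+cS_i$, where $(c,w_0)=(2,2x)$ for (a) and $(c,w_0)=(3,x)$ for (b). Put $Z_i=M_i^2/w_i$ and $\theta_i=\eps_i^2/w_i\in[0,1]$. Then $Z_0=0$ and
\[
c\,\theta_i=1-w_{i-1}/w_i\le\log(w_i/w_{i-1}).
\]
The view $V_{<i}$ determines $M_{i-1}$ and $w_i$, so Lemma~\ref{lem:step} applies conditionally with $m=M_{i-1}$ and $w=w_i$.

For (a) we have $w_i-2\eps_i^2=w_{i-1}$, so
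\[
\ex{e^{Z_i}\mid V_{<i}}\le e^{Z_{i-1}+\theta_i}\le e^{Z_{i-1}}\sqrt{w_i/w_{i-1}}.
\]
Hence $\ex{e^{Z_i}/\sqrt{w_i}}$ does not increase with $i$, and it starts at $1/\sqrt{w_0}$.

For (b) we have $w_i-2\eps_i^2=w_{i-1}+\eps_i^2$, and $\frac{w_{i-1}}{w_{i-1}+\eps_i^2}=1-\frac{\eps_i^2}{w_{i-1}+\eps_i^2}\le1-\theta_i$. By the lemma, convexity of the exponential, and $e<3$,
\[
\ex{e^{Z_i}\mid V_{<i}}\le e^{(1-\theta_i)Z_{i-1}+\theta_i}\le(1-\theta_i)e^{Z_{i-1}}+\theta_i e\le e^{Z_{i-1}}+\log(w_i/w_{i-1}).
\]
Take expectations and iterate. The logarithms telescope to $\log(w_k/w_0)$.
\end{proof}

By Markov's inequality and part (a), with probability at least $1-\delta$ we have
\[
M_k^2\le2(S_k+x)\left(\log(1/\delta)+\tfrac12\log(1+S_k/x)\right).
\]
When $\delta\le1/e$ we have $\log(1/\delta)\ge1$, and therefore
\begin{equation}\label{eq:tail}
\prob{|M_k|>B_x(S_k,\delta)}\le\delta,\quad\text{where}\quad
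B_x(s,\delta)=\sqrt{2(s+x)\left(1+\tfrac12\log\left(1+\tfrac sx\right)\right)\log\tfrac1\delta}.
\end{equation}

\section{Advanced Composition for Filters}

The function $B_x$ is exactly the one in the filter of \cite{RRUV}. Their Theorem 5.1 is the case $x=\eps_g^2/(28.04\log(1/\delta_g))$ of the following.

\begin{theorem}\label{thm:filter}
Let $\eps_g>0$, $\delta_g\in(0,1/e)$, and $x>0$. The function that returns $\halt$ when $D_k+B_x(S_k,\delta_g)>\eps_g$, and $\cont$ otherwise, is a valid privacy filter.
\end{theorem}
\begin{proof}
The filtered game is the ordinary game for an adversary who consults the filter herself and stops when told to. On each of her views, either no round was approved and $\loss=0$, or the final parameter sequence was approved and $D_k+B_x(S_k,\delta_g)\le\eps_g$. By \eqref{eq:center} and \eqref{eq:tail}, $\prob{|\loss|>\eps_g}\le\delta_g$. Exchanging the two datasets in every round gives the same bound for $b=1$.
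\end{proof}

\section{Advanced Composition for Odometers}

We first show that an odometer, unlike a filter, must pay for an iterated logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta_g\in(0,1/2]$, $n\ge\max\{81,2\log_2(1/\delta_g)\}$, and $k\ge n\log n$. Every valid privacy odometer satisfies
\begin{equation}\label{eq:lower}
\comp_{\delta_g}(\eps_1,\dots,\eps_k)\ge\frac{S_k}{2}+c\sqrt{S_k\log\left(\log(n)/\delta_g\right)}
\end{equation}
on some sequence with $S_k\in[1/n^2,1]$. In particular, no valid privacy odometer has the form
\[
\sum_{i=1}^k\eps_i\,\frac{e^{\eps_i}-1}{e^{\eps_i}+1}+o\left(\sqrt{S_k\log\left(\log(n)/\delta_g\right)}\right).
\]
\end{theorem}
\begin{proof}
Let $J=\lfloor\log_9n\rfloor$ and $r=\lfloor\log_2(J/(2\delta_g))\rfloor$. Then $1\le r\le n$, $rJ\le k$, and $r=\Theta(\log(\log(n)/\delta_g))$. In phase $j=0,\dots,J-1$, the adversary runs $\RR{3^j/n}$ on the bit $b$ for $r$ rounds. Call a phase \emph{lucky} if all its answers are $+1$. She stops after the first lucky phase, or after the last phase.

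Each phase is lucky with probability at least $p=2^{-r}$, whatever happened before it. Since $Jp\ge2\delta_g$, some phase is lucky with probability at least
\begin{equation}\label{eq:lucky}
1-(1-p)^J>1-\frac{1}{1+Jp}\ge\frac{2\delta_g}{1+2\delta_g}\ge\delta_g.
\end{equation}
Suppose this happens, and let $\eps\le3^{J-1}/n$ be the parameter of that phase. Then
\[
\loss\ge r\eps\left(1-\tfrac13-\tfrac19-\cdots\right)=\frac{r\eps}{2},
\qquad
\frac1{n^2}\le S_k\le\frac98\,r\eps^2\le\frac{r\,9^J}{8n^2}\le\frac18.
\]
Hence $\loss\ge\frac{\sqrt2}{3}\sqrt{rS_k}\ge0.47\sqrt{rS_k}$, while $S_k/2\le0.18\sqrt{rS_k}$. It follows that $\loss\ge S_k/2+\frac14\sqrt{rS_k}$. An odometer that is below this value on every sequence with $S_k\in[1/n^2,1]$ thus fails with probability greater than $\delta_g$. This proves \eqref{eq:lower}. The last claim follows because $\frac{e^\eps-1}{e^\eps+1}=\tanh(\eps/2)\le\eps/2$.
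\end{proof}

The adversary of \cite{RRUV} uses $\eps=1/n$ for at most $n$ rounds and only chooses when to stop. To recover this refinement, we replace each large coin by a block of small ones.

\begin{theorem}\label{thm:equal}
There are absolute constants $c,C>0$ such that, for $\delta_g\in(0,1/2]$ and $k\ge n\ge C\log(1/\delta_g)$, every valid privacy odometer satisfies \eqref{eq:lower} on some sequence $(1/n,\dots,1/n,0,\dots,0)$ with between $1$ and $n$ nonzero entries.
\end{theorem}
\begin{proof}
Take $J=1$ if $1/\delta_g\ge\log n$, and $J=\lfloor\frac12\log_4n\rfloor$ otherwise. Let $r=\lfloor\log_4(J/(2\delta_g))\rfloor$. For large enough $C$, in both cases $n\ge25$, $r\ge1$, $r4^J\le n$, and $r=\Theta(\log(\log(n)/\delta_g))$.

A sum of $4^j$ fair signs is at least $2^{j-1}$ with probability at least $1/4$. This is clear for $j=0$. For $j\ge1$, the sum is even and symmetric, and each value has probability at most $2^{-j}$, since $\binom{m}{m/2}2^{-m}\le m^{-1/2}$ for even $m$. At most $2^{j-1}$ even integers lie in $(-2^{j-1},2^{j-1})$, which gives the claim. Biasing the signs toward $+1$ only increases the probability.

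Let $Y_t$ be the sum of the first $t$ of $n$ independent answers of $\RR{1/n}(0)$. Form consecutive phases $j=0,\dots,J-1$, where phase $j$ has $r$ blocks of $4^j$ answers. Phase $j$ ends by time $\frac43r4^j\le n$. Call it lucky if each of its blocks has sum at least $2^{j-1}$. By \eqref{eq:lucky} with $p=4^{-r}$, some phase $j$ is lucky with probability greater than $\delta_g$. Across such a phase $Y$ rises by at least $r2^{j-1}$, so at one of its two endpoints $t$ we have $|Y_t|\ge r2^{j-2}\ge\frac15\sqrt{rt}$. Here $t\ge1$ because $Y_0=0$.

The adversary stops at the first $t\ge1$ with $|Y_t|\ge\frac15\sqrt{rt}$, or at time $n$. In the former case $S_k=t/n^2\le1/25$, so
\[
|\loss|=|Y_t|/n\ge\tfrac15\sqrt{rS_k}\ge S_k/2+\tfrac1{10}\sqrt{rS_k}.
\]
We conclude as in Theorem~\ref{thm:lower}.
\end{proof}

We end with the main theorem, the odometer of \cite[Theorem 6.5]{RRUV} with its original constants. Its proof uses only Section 4.

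\begin{theorem}[Advanced Privacy Odometer]\label{thm:odom}
For $\delta_g\in(0,1/e)$, the following function $\comp_{\delta_g}(\eps_1,\dots,\eps_k)$ is a valid privacy odometer. If $S_k\in[1/n^2,1]$, its value is
\begin{equation}\label{eq:inside}
D_k+\sqrt{2S_k\left(\log(110e)+2\log\left(\frac{\log n}{\delta_g}\right)\right)}.
\end{equation}
Otherwise its value is
\begin{equation}\label{eq:outside}
D_k+\sqrt{2\left(\frac1{n^2}+S_k\right)\left(1+\frac12\log\left(1+n^2S_k\right)\right)\log\left(\frac{4\log_2n}{\delta_g}\right)}.
\end{equation}
\end{theorem}
\begin{proof}
Set $x=1/n^2$. By \eqref{eq:center}, the odometer can fail only if $|M_k|$ exceeds the relevant square root. We show that each of the two cases contributes probability at most $\delta_g/2$.

The square root in \eqref{eq:outside} is at least $B_x(S_k,\delta_g/2)$, so \eqref{eq:tail} covers that case.

For \eqref{eq:inside}, let the adversary stop just before the round that would take $S_i$ above $1$. This changes no run with $S_k\le1$, so we may assume that $S_k\le1$ always. Theorem~\ref{thm:potential}(b) now gives
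\[
\ex{\exp\left(\frac{M_k^2}{x+3S_k}\right)}\le1+\log(1+3n^2)\le6\log n,
\]
because $e(1+3n^2)\le16n^2\le n^6$. By Markov's inequality, except with probability $\delta_g/2$,
\[
M_k^2\le(x+3S_k)\log\left(\frac{12\log n}{\delta_g}\right).
\]
When $S_k\ge x$ we have $x+3S_k\le4S_k$, so the right side is at most
\[
2S_k\left(\log144+2\log\left(\frac{\log n}{\delta_g}\right)\right).
\]
Since $144<110e$, the proof is complete.
\end{proof}

\end{document}
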